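# Maximum Entropy Is the Most Stable Way to Match Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divergence minimization turns the empirical moments of a sample into a distribution. We ask how far this distribution has to move, in total variation, when one of the $m$ observations is redrawn. On a domain of $n\ge \mathrm{poly}(m)$ points the minimax answer is of order $\min\{1,\sqrt{(\log n)/m}\}$, in every infinite dimensional Banach space of moments. Approximate maximum entropy attains this rate. For suitable features no function of the moments with comparable accuracy does better, although access to the sample permits the rate $1/m$. Moreover, under adversarial replacement a hard moment constraint loses the optimal rate, whereas in Hilbert space a Gaussian prior keeps it. Finally, we show that stability fails for all the other Tsallis entropies of positive order.

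## 1 Introduction

A maximum entropy estimate depends on the data only through the empirical mean $b$ of some features. Altun and Smola [1] treat such estimates as solutions of the inverse problem

$$\underset{p}{\text{minimize}}\ f(p)\quad\text{subject to}\quad\|Ap-b\|_{\mathcal B}\le\epsilon,$$

where $f$ is a divergence, $Ap$ is the feature mean under $p$, and $\mathcal B$ is a Banach space. They set $\epsilon$ according to the sampling error of $b$, and they study how the dual solution responds to changes in $b$.

This suggests a question about the primal solution. Many distributions satisfy the constraint, and minimizing $f$ is only one way to select among them. *How stable can a selection be, and is any selection more stable than maximum entropy?* For a sample of size $m$ on a domain of $n$ points we obtain the following answers.

- With the tolerance set to the sampling error, redrawing one observation moves the maximum entropy distribution by at most $\sqrt{(\log n)/(2m)}$ in expected total variation. This holds for all features in all Banach spaces.
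- In every infinite dimensional Banach space there are features for which no function of $b$ with comparable accuracy improves on this rate, provided that $n$ exceeds a fixed power of $m$. The empirical distribution moves by only $1/m$, so the loss comes from summarizing the sample by $b$. A loss of order $\sqrt m$ occurs even inside an exponential family, where $b$ is a sufficient statistic.
- If the sample and the replacement are adversarial, the hard constraint yields only $m^{-1/4}\sqrt{\log n}$, even for one feature. In Hilbert space, maximum a posteriori (MAP) estimation with a Gaussian prior restores the optimal rate.
- If Shannon entropy is replaced by a Tsallis entropy of order $\alpha\neq1$, the estimate can move by a constant, with two features and $n$ polynomial in $m$.

**Related work** Stability of regularized estimators was developed by Bousquet and Elisseeff [4]. In [1, Lemma 17] the dual parameter is shown to be Lipschitz in $b$, for a squared norm penalty in Hilbert space. Later work treats other norms through strongly or uniformly convex penalties [2, 17]. For entropy methods, Dudík et al. [6] prove risk bounds, and Rioux et al. [13] prove stability of the reconstructed mean.

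The closest result we know is due to Straszak and Vishnoi [15]. They show that the exact maximum entropy distribution is Hölder continuous in its moments, with a constant depending on the facet complexity of the marginal polytope. Epasto et al. [8] prove optimal tradeoffs between accuracy and smoothness for a different task, the selection of a near maximal entry of a vector. Our measure of stability is an average case version of total variation stability [3], akin to the average sensitivity of [16].

Our upper bound needs no assumption on the norm or the polytope. Its short proof combines the duality of [1] with the exchangeability argument of [14], which Wang et al. [18] used to bound the average KL divergence between Gibbs posteriors. The main contribution is the matching lower bound for arbitrary functions of the moments, for which we know of no precedent. One step in it adapts the ideas of soft covering [9] and of hashing by random subset sums [10].

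## 2 Moment Estimators and Their Sensitivity

Let $\mathcal T$ be a set of $n$ points and $q$ the uniform distribution on it. Let $\psi:\mathcal T\to\mathcal B$ be a nonconstant feature map into a real Banach space, and put $Ap=\sum_tp(t)\psi(t)$. We write $\mathrm{TV}(p,p')=\frac12\sum_t|p(t)-p'(t)|$.

Draw $t_1,\dots,t_m,t_1'$ independently from a distribution $P$ on $\mathcal T$, and set

$$b=\frac1m\sum_{l=1}^m\psi(t_l),\qquad b'=b+\frac{\psi(t_1')-\psi(t_1)}m,\qquad \sigma=\max_P\mathbf E\|b-AP\|.$$

The sampling error $\sigma$ is at most twice the largest Rademacher average of the features, the quantity used in [1, Section 4.1] to choose $\epsilon$. In a Hilbert space, $\sigma\le\max_t\|\psi(t)\|/\sqrt m$.

**Definition 1.** *A moment estimator is any map $b\mapsto p_b$ into the distributions on $\mathcal T$. It may depend on $m$ and $\psi$. It is $K$-accurate if $\mathbf E\|Ap_b-AP\|\le K\sigma$ for all $P$. Its sensitivity is*

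$$\max_P\ \mathbf E\,\mathrm{TV}(p_b,p_{b'}).$$

Sensitivity bounds the average advantage of a test that sees one draw from the fitted model and must decide which of the two samples was used. We assume neither continuity nor computability. Randomization does not help, since averaging over the random seed increases neither the error nor the sensitivity.

**Example 2 (Empirical distribution).** *The empirical distribution has error at most $\sigma$ and sensitivity at most $1/m$. It is a moment estimator only when $b$ determines the sample up to order.*

**Problem 3 (Stable moment matching).** *Determine $S_K(\mathcal B,n,m)$, the supremum over feature maps $\psi:\mathcal T\to\mathcal B$ of the least sensitivity of a $K$-accurate moment estimator.*

The answer does not depend on the geometry of $\mathcal B$. It follows from Theorems 6 and 8 below.

**Theorem 4.** *For every $K\ge2$ there are $c,C>0$ such that for every infinite dimensional Banach space $\mathcal B$, all $m\ge C$ and all $n\ge m^C$,*

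$$c\min\Big\{1,\sqrt{\tfrac{\log n}m}\Big\}\ \le\ S_K(\mathcal B,n,m)\ \le\ \min\Big\{1,\sqrt{\tfrac{\log n}{2m}}\Big\}.$$

*The upper bound is achieved by approximate maximum entropy with $\epsilon=\sigma$.*

## 3 Stability of Approximate Maximum Entropy

For $\epsilon>0$ let $p_b$ be the solution of

$$\underset{p}{\text{minimize}}\ KL(p\|q)\quad\text{subject to}\quad\|Ap-b\|\le\epsilon.\tag{1}$$

A mixture of the empirical distribution with a small multiple of $q$ is strictly feasible and has full support. Fenchel duality [1, Lemma 11] therefore provides $\phi_b\in\mathcal B^*$ with

$$p_b(t)=q(t)e^{\langle\phi_b,\psi(t)\rangle-\Lambda(\phi_b)},\qquad\langle\phi_b,b-Ap_b\rangle=\epsilon\|\phi_b\|,\tag{2}$$

where $\Lambda$ is the log-partition function. We fix one such $\phi_b$ for each $b$.

**Lemma 5.** *For any two empirical means $b,b'$ we have $\epsilon\|\phi_b\|\le\log n$ and*

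$$KL(p_b\|p_{b'})+KL(p_{b'}\|p_b)\le\langle\phi_b-\phi_{b'},b-b'\rangle.\tag{3}$$

**Proof** Let $\mu$ be an empirical distribution with $A\mu=b$. By (2),

$$\epsilon\|\phi_b\|=\langle\phi_b,A\mu-Ap_b\rangle=KL(\mu\|q)-KL(\mu\|p_b)-KL(p_b\|q)\le\log n.$$

The left side of (3) equals $\langle\phi_b-\phi_{b'},Ap_b-Ap_{b'}\rangle$. By (2) and the feasibility of $p_{b'}$,

$$\langle\phi_b,Ap_b-Ap_{b'}\rangle=\langle\phi_b,b-b'\rangle-\epsilon\|\phi_b\|+\langle\phi_b,b'-Ap_{b'}\rangle\le\langle\phi_b,b-b'\rangle.$$

Adding the same inequality with $b$ and $b'$ exchanged gives (3). ■

**Theorem 6 (Upper bound).** *For all $\mathcal B$, $\psi$ and $P$, the solution of (1) satisfies $\mathbf E\|Ap_b-AP\|\le\epsilon+\sigma$ and*

$$\mathbf E\,KL(p_b\|p_{b'})\le\frac{\sigma\log n}{\epsilon m},\qquad\mathbf E\,\mathrm{TV}(p_b,p_{b'})\le\sqrt{\frac{\sigma\log n}{2\epsilon m}}.$$

**Proof** The first claim is the triangle inequality. Since $(b,b')$ is exchangeable, taking expectations in (3) gives

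$$\mathbf E\,KL(p_b\|p_{b'})\le\mathbf E\langle\phi_b,b-b'\rangle=\frac1m\mathbf E\langle\phi_b,\psi(t_1)-\psi(t_1')\rangle=\frac1m\mathbf E\langle\phi_b,b-AP\rangle.$$

The last step uses that $\phi_b$ is symmetric in $t_1,\dots,t_m$ and independent of $t_1'$. Now apply $\|\phi_b\|\le(\log n)/\epsilon$. The inequalities of Pinsker and Jensen give the bound on TV. ■

## 4 A Lower Bound for All Moment Estimators

In our construction each observation contributes a slightly biased sign vector and, with probability $1/2$, a spike in one coordinate. The biases add up to $\pm r$ in each coordinate, and a spike of height $2r$ can reverse one of these sums. From $b$ alone, a reversed coordinate looks like a coordinate with the opposite bias. There are too many coordinates to explain them all by spikes. An accurate estimator must therefore change its bias, which costs about $r/m$ in total variation.

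This argument needs the coordinates of the sum to be independent, since otherwise the other coordinates might reveal the reversal. A product distribution on sign vectors has too large a support. We first show that a much smaller support produces nearly the same law for the sum.

### 4.1 Imitating a product distribution

Let $a$ be a positive integer, $d=am$, and $0<\rho\le1/2$. For $\theta\in\{\pm1\}^d$ let $\nu_\theta$ be the product distribution on $\{\pm1\}^d$ with mean $\rho\theta$. Its density with respect to the uniform distribution is

$$w_\theta(x)=\prod_{i=1}^d(1+\rho\theta_ix_i).$$

Let $Q_\theta$ be the law of a sum of $m$ independent draws from $\nu_\theta$.

Given $X_1,\dots,X_N\in\{\pm1\}^d$, define a distribution on $[N]=\{1,\dots,N\}$ by $\pi_\theta(u)\propto w_\theta(X_u)$. Let $\hat Q_\theta$ be the law of $X_{u_1}+\dots+X_{u_m}$, where the $u_l$ are drawn independently from $\pi_\theta$.

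**Lemma 7.** *If $N\ge(m+1)^{2a+5}e^{d\rho^2}$, there are $X_1,\dots,X_N$ such that the average of $\mathrm{TV}(Q_\theta,\hat Q_\theta)$ over $\theta\in\{\pm1\}^d$ is at most $4/\sqrt m$.*

**Proof** Draw the $X_u$ independently and uniformly. It suffices to bound the expected distance for each fixed $\theta$, which we drop from the notation. Put

$$M=\mathbf E\,w(X_1)^2=(1+\rho^2)^d\le e^{d\rho^2},$$

and define

$$U(z)=\binom Nm^{-1}\sum_{I\subseteq[N],\,|I|=m}\ \prod_{u\in I}w(X_u)\ \mathbf 1\Big\{\sum_{u\in I}X_u=z\Big\}.$$

Then $\mathbf EU(z)=Q(z)$. We compare $U$ first with $Q$ and then with $\hat Q$.

*Step 1: a change of measure.* Let $\mathbf E_*$ denote expectation when $X_1,\dots,X_m$ are drawn from $\nu$ and the other points remain uniform. Put $Z=X_1+\dots+X_m$. By symmetry among the sets $I$,

$$\mathbf E\sum_z\sqrt{U(z)Q(z)}=\mathbf E_*\big(U(Z)/Q(Z)\big)^{-1/2}.\tag{4}$$

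Let $Q^{(k)}$ be the law of a sum of $k$ draws from $\nu$. For $J\subseteq[m]$ set

$$w_J=\prod_{u\in J}w(X_u),\qquad \ell_J=\frac{Q^{(m-|J|)}\big(Z-\sum_{u\in J}X_u\big)}{Q(Z)}.$$

The fraction of sets $I$ with $I\cap[m]=J$ is at most $(m/N)^{|J|}$. Hence

$$\mathbf E_*\Big[\frac{U(Z)}{Q(Z)}\,\Big|\,X_1,\dots,X_m\Big]\le1+V,\qquad V=\sum_{J\ne\emptyset}(m/N)^{|J|}w_J\ell_J.$$

By Jensen's inequality and $(1+V)^{-1/2}\ge1-\sqrt V$, the quantity (4) is at least $1-\mathbf E_*\sqrt V$.

*Step 2: the size of $V$.* Let $j=|J|$. We have $\mathbf E_*w_J=M^j$. The expectation $\mathbf E_*\ell_J$ factorizes over the $d$ coordinates. If $S_k$ denotes the sum of the first $k$ signs in one coordinate, the corresponding factor is

$$\sum_{x,y}\frac{\Pr(S_j=x,S_m=y)^2}{\Pr(S_j=x)\Pr(S_m=y)}.$$

This is the squared Hilbert–Schmidt norm of the operator $g(S_m)\mapsto\mathbf E[g(S_m)\mid S_j]$.

Standardize the signs to mean zero and variance one. Their elementary symmetric polynomials of degrees $k=0,\dots,m$ form an orthogonal basis of the functions of $S_m$, with squared norms $\binom mk$. The operator maps each of them to the same polynomial in the first $j$ signs. The factor thus equals

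$$\sum_{k=0}^j\binom jk\Big/\binom mk\le\sum_{k=0}^j(j/m)^k\le(m+1)^{2j/m}.$$

For the last step, bound the sum by $(1-j/m)^{-1}\le4^{j/m}$ if $j\le m/2$, and by $m+1$ otherwise. Consequently $\mathbf E_*\ell_J\le(m+1)^{2aj}$. Subadditivity of the square root and the Cauchy–Schwarz inequality give

$$\mathbf E_*\sqrt V\le\sum_{j=1}^m\binom mj\Big(\frac{mM(m+1)^{2a}}N\Big)^{j/2}\le\big(1+(m+1)^{-2}\big)^m-1\le\frac1m.$$

It follows that $\mathbf E\sum_z(\sqrt U-\sqrt Q)^2\le2/m$. Since $\mathbf E\sum_z(\sqrt U+\sqrt Q)^2\le4$, we obtain

$$\mathbf E\sum_z|U(z)-Q(z)|\le2\sqrt{2/m}.\tag{5}$$

*Step 3: normalization.* Let $\bar w=N^{-1}\sum_uw(X_u)$. Keeping only tuples of distinct indices shows that $\hat Q\ge\gamma U$, where

$$\gamma=\bar w^{-m}\prod_{l=0}^{m-1}(1-l/N).$$

Therefore

$$\mathrm{TV}(Q,\hat Q)=\sum_z(Q-\hat Q)_+\le(1-\gamma)_++\sum_z|U-Q|.$$

From $\bar w^{-m}\ge1-m(\bar w-1)$ we get

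$$\mathbf E(1-\gamma)_+\le\frac{m^2}N+m\,\mathbf E|\bar w-1|\le\frac{m^2}N+m\sqrt{\frac MN}\le\frac1m.$$

Together with (5) this proves the claim. ■

### 4.2 Features that force instability

We use two classical facts. By Dvoretzky's theorem [7], every infinite dimensional Banach space contains, for each $d$, a copy of $\mathbb R^d$ on which $\frac12\|x\|_2\le\|x\|\le\|x\|_2$. By the local limit theorem [5, Chapter 7], a binomial distribution with $m$ trials and success probability in $[1/4,3/4]$ is within $O(m^{-1/2})$ in total variation of the normal distribution with the same mean and variance, rounded to the integers.

**Theorem 8 (Lower bound).** *For every $K\ge1$ there are $c,C>0$ such that the following holds for every infinite dimensional Banach space $\mathcal B$ and every $m\ge C$.*

*(a) If $n\ge m^C$, there is a feature map on $n$ points for which every $K$-accurate moment estimator has sensitivity at least $c\min\{1,\sqrt{(\log n)/m}\}$.*

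*(b) On a domain of at most $m^C$ points there are a feature map $\psi$ and a distribution $q_0$ for which every $K$-accurate moment estimator has sensitivity at least $c/\sqrt m$. This holds even if $P$ in Definition 1 ranges only over the exponential family $P\propto q_0e^{\langle\phi,\psi\rangle}$.*

**Proof** *The construction.* Fix an integer $a$, large in terms of $K$, and let $d=am$. Let $r$ be an integer with $\sqrt d\le r\le m/2$, let $\rho=r/m$, and let $\kappa\in(0,1]$. We choose $r$ and $\kappa$ at the end.

Take $X_1,\dots,X_N$ from Lemma 7 with the smallest admissible $N$. On $\mathcal T=[N]\times[d]\times\{-1,0,1\}$ define, for $t=(u,i,v)$,

$$x(t)=X_u,\qquad\psi(t)=X_u+2rv\,e_i.$$

Here $e_i$ is the $i$th unit vector of the copy of $\mathbb R^d$ given by Dvoretzky's theorem. We have $\|\psi(t)\|_2\le\sqrt d+2r\le3r$, so $\sigma\le3r/\sqrt m$.

Let $P_\theta$ be the law of $(u,i,\zeta\theta_i)$, where $u,i,\zeta$ are independent, $u\sim\pi_\theta$, $i$ is uniform, and

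$$\Pr(\zeta=0)=\tfrac12,\qquad\Pr(\zeta=-1)=\tfrac\kappa2,\qquad\Pr(\zeta=1)=\tfrac{1-\kappa}2.$$

Draw $\theta$ uniformly, and then draw $t_1,\dots,t_m,t_1'$ from $P_\theta$. Denote by $i_l,\zeta_l$ the variables belonging to $t_l$, and by $i,\zeta'$ those belonging to $t_1'$. Thus $i$ is uniform and independent of $(\theta,t_1,\dots,t_m)$.

Fix a $K$-accurate moment estimator, and put

$$y(b)=\sum_tp_b(t)x(t)\in[-1,1]^d,\qquad W=\sum_{l=1}^mx(t_l).$$

*Step 1: the estimator reproduces the bias.* By accuracy and the triangle inequality,

$$\mathbf E\|Ap_b-b\|_2\le2K\sigma+3r/\sqrt m\le9Kr/\sqrt m.$$

Each spike has $\ell_1$ norm at most $2r$, so $\|Ap_b-y(b)\|_1\le2r$ and $\|b-W/m\|_1\le2r$. Hence

$$\mathbf E\|y(b)-W/m\|_1\le9Kr\sqrt a+4r\le13Kr\sqrt a.$$

Dividing by $d$ gives $\mathbf E|y_i(b)-W_i/m|\le13K\rho/\sqrt a$.

If $W$ had law $Q_\theta$, Chebyshev's inequality would give

$$\Pr(|W_i/m-\rho\theta_i|>\rho/4)\le16m/r^2\le16/a.$$

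Its actual law is $\hat Q_\theta$. Lemma 7 and Markov's inequality therefore yield

$$\Pr\big(\theta_iy_i(b)<\rho/2\big)\le\eta:=\frac{52K}{\sqrt a}+\frac{16}a+\frac4{\sqrt m}.\tag{6}$$

*Step 2: a reversed coordinate cannot be recognized.* Let $\tilde\theta$ be $\theta$ with its $i$th sign reversed, and put

$$H(\theta)=2r\sum_{l=2}^m\zeta_l\theta_{i_l}e_{i_l},\qquad W'=W-x(t_1)+x(t_1').$$

Then

$$mb=W+H(\theta)\ \text{ if }\zeta_1=0,\qquad mb'=W'-2r\theta_ie_i+H(\theta)\ \text{ if }\zeta'=-1.$$

Given $\theta$, each of $W,W'$ has law $\hat Q_\theta$ and is independent of the variables $i,\zeta',i_l,\zeta_l$.

We claim that the law of $(\tilde\theta,i,b')$ given $\zeta'=-1$ is within $1/a+O(m^{-1/2})$ in total variation of the law of $(\theta,i,b)$ given $\zeta_1=0$. To see this, make four replacements in the formula for $mb'$.

1. Replace $H(\theta)$ by $H(\tilde\theta)$. These agree unless $i\in\{i_2,\dots,i_m\}$, which has probability at most $1/a$.
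2. Replace the law of $W'$ by $Q_\theta$. This costs at most $4/\sqrt m$.
3. Replace $W'-2r\theta_ie_i$ by a draw from $Q_{\tilde\theta}$. Both now have independent coordinates, and only the law of coordinate $i$ differs. The cost is the distance between $\mathrm{Bin}(m,\frac{1+\rho}2)-r$ and $\mathrm{Bin}(m,\frac{1-\rho}2)$. These have equal means and variances, and $r$ is an integer, so the cost is $O(m^{-1/2})$.
4. Replace $Q_{\tilde\theta}$ by $\hat Q_{\tilde\theta}$. This costs at most $4/\sqrt m$.

Since $(\tilde\theta,i)$ and $(\theta,i)$ have the same law, the claim follows. Conditioning on $\zeta_1=0$ at most doubles the probability in (6). As $\tilde\theta_i=-\theta_i$, we conclude that

$$\Pr\big(\theta_iy_i(b')>-\rho/2\ \big|\ \zeta'=-1\big)\le2\eta+1/a+O(m^{-1/2}).\tag{7}$$

*Step 3: the estimate moves.* The event in (6) is independent of $\zeta'$. Choose $a$ and then $m$ so large that the right sides of (6) and (7) sum to at most $1/2$. Given $\zeta'=-1$, with probability at least $1/2$ we then have

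$$\rho\le|y_i(b)-y_i(b')|\le2\,\mathrm{TV}(p_b,p_{b'}).$$

Hence for some $\theta$, under $P_\theta$,

$$\mathbf E\,\mathrm{TV}(p_b,p_{b'})\ge\kappa\rho/8.\tag{8}$$

*Choice of parameters.* For (a) take $\kappa=1$ and

$$r=\Big\lfloor\min\Big\{\frac m2,\sqrt{\frac{m\log n}{2a}}\Big\}\Big\rfloor.$$

Then $e^{d\rho^2}\le\sqrt n$. If $C$ is large enough, we have $r\ge\sqrt d$ and $|\mathcal T|=3Nd\le n$. Enlarge $\mathcal T$ to $n$ points by adding copies of one point, with the same $x$ and $\psi$ and with probability zero. The argument is unaffected, and (8) proves (a).

For (b) take $r=\lceil\sqrt d\rceil$ and define $\beta$ by $\tanh\beta=\rho$, so that $w_\theta(x)\propto e^{\beta\langle\theta,x\rangle}$. Let $q_0(u,i,v)$ be proportional to $1$ for $v=\pm1$ and to $2\cosh(2r\beta)$ for $v=0$. With $\kappa=(1+e^{4r\beta})^{-1}$ we then have

$$P_\theta\propto q_0\,e^{\langle\beta\theta,\psi\rangle}.$$

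Since $r^2/m\le4a$, the domain has size polynomial in $m$. Moreover $r\beta\le2r\rho\le8a$, so $\kappa$ is bounded below in terms of $K$. Accuracy was used only for the distributions $P_\theta$, and $\rho\ge m^{-1/2}$. Thus (8) proves (b). ■

Part (b) shows that reduction to a sufficient statistic, which costs nothing in convex risk, can cost a factor of order $\sqrt m$ in stability.

## 5 The Role of the Constraint and of the Divergence

The framework of [1] allows other divergences, and it allows the constraint to be softened by taking a power of the dual norm. Both choices affect stability.

### 5.1 Adversarial replacement

Call $b$ and $b'$ *neighbors* if they are the means of two arbitrary samples that differ in one observation. For features in the unit ball and $\epsilon=m^{-1/2}$, Lemma 5 and Pinsker's inequality give $\mathrm{TV}(p_b,p_{b'})\le m^{-1/4}\sqrt{\log n}$. This order is attained by a single feature.

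**Proposition 9.** *Let $m$ be large, $\epsilon=m^{-1/2}$, and $n$ even with $m^2\le n\le e^{\sqrt m/4}$. There are a feature $\psi:\mathcal T\to[-1,1]$ and neighbors $b,b'$ for which the solutions of (1) satisfy $\mathrm{TV}(p_b,p_{b'})\ge\frac1{32}m^{-1/4}\sqrt{\log n}$.*

**Proof** Put $\phi_0=\frac14\sqrt m\log n$ and $\delta=4/\sqrt{m\phi_0}$, so that $\delta\phi_0\le1$. Let $\psi(t_-)=-1$ and $\psi(t_+)=h$, and split the other $n-2$ points evenly between the values $\pm\delta$. Then $Aq=(h-1)/n$. Define $h$ by

$$h-(1+h)/m-\epsilon=Aq.$$

For large $m$ this gives $h\in[\epsilon,2\epsilon]$.

Let $b'$ come from $m$ copies of $t_+$, and let $b$ come from the same sample with one copy replaced by $t_-$. Since $b-\epsilon=Aq$, we have $p_b=q$. On the other hand $p_{b'}\propto e^{\phi\psi}$ with $\phi>0$, and

$$Ap_{b'}=Aq+(1+h)/m\le2/m.$$

The distribution proportional to $e^{\phi_0\psi}$ has mean at least $\big((n-2)\delta^2\phi_0-1\big)/(2n)\ge2/m$. Hence $\phi\le\phi_0$, and $p_{b'}(t_+)\le2e^{h\phi_0}/n\le2/m$.

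The points $t_\pm$ therefore contribute at most $4\epsilon/m+1/n\le1/(2m)$ to $Ap_{b'}-Aq$. The other points contribute at least $1/(2m)$ and at most $2\delta\,\mathrm{TV}(p_b,p_{b'})$. This gives the claim. ■

A soft constraint removes this effect. For a convex function $g:\mathcal B\to\mathbb R$ consider

$$\underset{p}{\text{minimize}}\ KL(p\|q)+g(Ap-b).\tag{9}$$

Its dual is maximum likelihood penalized by the conjugate of $g$. To treat general norms, let $D=\{(\psi(t)-\psi(t'))/(2m):t,t'\in\mathcal T\}$ and define the martingale analogue of the sampling error,

$$\sigma_{\rm seq}=\sup\ \mathbf E\Big\|\sum_{l=1}^m\xi_lz_l\Big\|.$$

Here the $\xi_l$ are independent uniform signs, and the supremum is over $z_l\in D$ that may depend on $\xi_1,\dots,\xi_{l-1}$.

**Theorem 10.** *(a) Let $\mathcal B$ be a Hilbert space and $g(y)=\sigma^{-2}\|y\|^2\log n$, which corresponds to a Gaussian prior. For all neighbors $b,b'$, the solutions of (9) satisfy*

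$$\|Ap_b-b\|\le\sigma,\qquad\mathrm{TV}(p_b,p_{b'})\le2\sqrt{(\log n)/m}.$$

*(b) For every $\mathcal B$ and $\psi$ there is a convex $g$ such that, for all neighbors $b,b'$,*

$$\|Ap_b-b\|\le2\sigma_{\rm seq},\qquad\mathrm{TV}(p_b,p_{b'})\le\sqrt{2(\log n)/m}.$$

**Proof** Let $\bar p=(p_b+p_{b'})/2$, $y=A\bar p-(b+b')/2$ and $z=(b-b')/2\in D$. Compare both solutions with $\bar p$, add the two inequalities, and use the convexity of $g$. With Pinsker's inequality this gives

$$\mathrm{TV}(p_b,p_{b'})^2\le KL(p_b\|\bar p)+KL(p_{b'}\|\bar p)\le g(y+z)+g(y-z)-2g(y).\tag{10}$$

Comparison with the empirical distribution gives

$$g(Ap_b-b)\le\log n+g(0).\tag{11}$$

(a) The first claim is (11). Let $\Delta$ be the diameter of $\psi(\mathcal T)$. Taking $P$ uniform on two points at distance $\Delta$, Khintchine's inequality gives $\sigma\ge\Delta/\sqrt{8m}$. Since $\|z\|\le\Delta/(2m)$, the right side of (10) is $2\sigma^{-2}\|z\|^2\log n\le4(\log n)/m$.

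(b) We use the martingale smoothing of a norm familiar from [11, 12]. For $0\le j\le m$ put

$$G_j(y)=\sup\ \mathbf E\Big\|y+\sum_{l=1}^j\xi_lz_l\Big\|,$$

with the supremum taken as above. Each $G_j$ is convex, and $\|y\|\le G_j(y)\le\|y\|+\sigma_{\rm seq}$. Choosing $z$ as the first increment shows that $G_j(y+z)+G_j(y-z)\le2G_{j+1}(y)$. Let

$$g=\frac{\log n}{m\,\sigma_{\rm seq}}\sum_{j=0}^{m-1}G_j.$$

The resulting sum in (10) telescopes and is at most $2(\log n)/m$. Since $g(0)\le\log n$, inequality (11) gives $\|Ap_b-b\|\le2\sigma_{\rm seq}$. ■

The estimator in (a) is $2$-accurate, and its worst case movement is at least its average movement. By Theorem 8, the Gaussian prior is thus minimax optimal in infinite dimensional Hilbert space under adversarial replacement as well.

### 5.2 Power divergences

For $\alpha>0$, $\alpha\ne1$, minimizing the power divergence of order $\alpha$ from $q$ is the same as maximizing Tsallis entropy. It amounts to minimizing $\sum_tp(t)^\alpha$ if $\alpha>1$, and to maximizing this sum if $\alpha<1$.

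**Proposition 11.** *Fix $\alpha>0$ with $\alpha\ne1$, let $m$ be large, and put $\epsilon=2/\sqrt m$. There is a feature map from at most $m^{C(\alpha)}$ points into the unit ball of $\ell_\infty^2$ for which the minimizer of the power divergence subject to $\|Ap-b\|\le\epsilon$ has sensitivity at least $1/20$.*

**Proof** Let $s=-1$ if $\alpha>1$ and $s=1$ otherwise. The domain consists of a group $\mathcal T_*$ of points with feature $(0,s)$, and of groups $\mathcal T_x$ with feature $(x,x^2)$. Here $x$ ranges over a finite set $E\subset[0,1]$ containing $0$ and $1/2$. If $\alpha>1$, let $|\mathcal T_*|=1$ and $|\mathcal T_x|=N$. If $\alpha<1$, let $|\mathcal T_*|=N$ and $|\mathcal T_x|=1$.

Let $P$ give mass $1/3$ to each of $\mathcal T_*,\mathcal T_0,\mathcal T_{1/2}$. Call $b$ *typical* if it can occur under $P$ and lies within $m^{-1/4}$ of $AP=(\frac16,\frac s3+\frac1{12})$. For typical $b$ solve

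$$(1-u_0)x_0=b_1-\epsilon,\qquad(1-u_0)x_0^2+su_0=b_2+\epsilon.$$

Eliminating $u_0$ gives

$$\frac1{x_0}-sx_0=\frac{1-s(b_2+\epsilon)}{b_1-\epsilon}=4-\frac s2+o(1).\tag{12}$$

For large $m$ there is a unique solution with $x_0\in[0.23,0.27]$, and it has $u_0\in[0.28,0.38]$. Let $E$ consist of $0$, $1/2$ and all these values $x_0(b)$. Then $|E|\le(m+1)^2$.

Let $p$ be feasible for a typical $b$, and put $u=p(\mathcal T_*)$. The constraints $(Ap)_1\ge b_1-\epsilon$ and $(Ap)_2\le b_2+\epsilon$ imply

$$\sum_{x\in E}p(\mathcal T_x)(x-x_0)^2\le(s+x_0^2)(u_0-u).\tag{13}$$

In particular $u\ge u_0$ if $\alpha>1$, and $u\le u_0$ if $\alpha<1$.

Spreading mass $u_0$ evenly over $\mathcal T_*$ and mass $1-u_0$ evenly over $\mathcal T_{x_0}$ gives a feasible distribution. Comparing the optimum with it yields

$$u^\alpha\le u_0^\alpha+N^{1-\alpha}\quad(\alpha>1),\qquad u^\alpha\ge u_0^\alpha-|E|N^{\alpha-1}\quad(\alpha<1).$$

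If $N$ is a large enough power of $m$, the optimum therefore has $|u-u_0|\le m^{-3}$. By (13), it puts mass at most $128/m$ on the groups $\mathcal T_x$ with $|x-x_0|\ge1/(8m)$. It puts mass at least $0.6$ on the remaining groups $\mathcal T_x$.

With probability $1/9-o(1)$, both $b$ and $b'$ are typical, $t_1\in\mathcal T_0$, and $t_1'\in\mathcal T_*$. In this case the fraction in (12) changes by at least $5/m$. The left side of (12) has derivative at most $20$ in absolute value on $[0.23,0.27]$, so $|x_0(b)-x_0(b')|\ge1/(4m)$. The two estimates are then at distance at least $0.6-128/m\ge1/2$, which proves the claim. ■

For the same features and tolerance we have $\sigma\le\epsilon$. By Theorem 6, Shannon entropy has sensitivity $O(\sqrt{(\log m)/m})$ on this example.

## 6 Conclusion

We have determined, up to constants, the minimax stability of estimating a distribution from empirical moments. Approximate maximum entropy, with its tolerance set to the sampling error, is optimal in every infinite dimensional Banach space. Among the power divergences of positive order, only the KL divergence has a guarantee of this form for all features. Under adversarial replacement the constraint must be softened.

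The lower bound is a worst case over feature maps, and particular features may admit much more stable estimators. It remains open to describe the optimal sensitivity of a given feature map, and to find the rate when $n$ is a small power of $m$. When the data come from the exponential family itself, our bounds leave a gap of order $\sqrt{\log n}$.

## References

1. Y. Altun and A. Smola. Unifying divergence minimization and statistical inference via convex duality. In *COLT*, 2006.
2. A. Attia and T. Koren. Uniform stability for first-order empirical risk minimization. In *COLT*, 2022.
3. R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.
4. O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.
5. L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.
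6. M. Dudík, S. J. Phillips, and R. E. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 8:1217–1260, 2007.
7. A. Dvoretzky. Some results on convex bodies and Banach spaces. In *Proc. International Symposium on Linear Spaces*, Jerusalem, 1961.
8. A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. In *NeurIPS*, 2020.
9. T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3):752–772, 1993.
10. R. Impagliazzo and M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology*, 9:199–216, 1996.
11. G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20:326–350, 1975.
12. A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *NIPS*, 2012.
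13. G. Rioux, R. Choksi, T. Hoheisel, P. Maréchal, and C. Scarvelis. The maximum entropy on the mean method for image deblurring. *Inverse Problems*, 37, 2021.
14. S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 11:2635–2670, 2010.
15. D. Straszak and N. K. Vishnoi. Maximum entropy distributions: Bit complexity and stability. In *COLT*, 2019.
16. N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. In *SODA*, 2021.
17. S. Vary, D. Martínez-Rubio, and P. Rebeschini. Black-box uniform stability for non-Euclidean empirical risk minimization. arXiv:2412.15956, 2024.
18. Y.-X. Wang, J. Lei, and S. E. Fienberg. On-average KL-privacy and its equivalence to generalization for max-entropy mechanisms. In *Privacy in Statistical Databases*, 2016.
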